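\documentclass[12pt,leqno]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bpsi}{{\boldsymbol{\psi}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\br}{\bar{\varrho}}
\newcommand{\oF}{\overline{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large Asymptotic behavior of likelihood ratio statistics\\[2mm]
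for a jump-type Heston model near the Feller boundary}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Mathematics Subject Classifications}: 62M05, 62F25, 62F05, 60H10, 91G70.}
\footnotetext{\textit{Key words and phrases}: jump-type Heston model, Feller condition,
Wilks' theorem, coverage probability, uniformly most powerful test.}}

\begin{abstract}
We ask whether the usual chi-squared confidence sets for the drift parameters
$(\theta,\kappa,\mu)$ of a jump-type Heston model, observed continuously on $[0,T]$, can be
trusted near the Feller boundary $\theta\kappa=\sigma^2/2$, where the maximum likelihood
estimator is not asymptotically normal.
Under the Feller condition they can. Wilks' theorem holds uniformly up to and including the
boundary, and the coverage error for the rate of return $\mu$ is of order $T^{-2}$, with an
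explicit constant.
If the Feller condition may fail, the joint confidence region keeps its asymptotic level, the
interval for $\theta\kappa$ needs exactly one more degree of freedom, and the interval for
$\mu$ keeps its level if and only if the absolute correlation does not exceed an explicit
threshold (about $0.495$ at level $95\%$).
Moreover, the likelihood ratio test of the boundary is asymptotically uniformly most powerful
against the two-sided alternative.
\end{abstract}

\section{Introduction}

Limit theorems for a maximum likelihood estimator (MLE) are mostly used to build confidence
sets and tests. For Cox--Ingersoll--Ross (CIR) and Heston models this step is delicate, since
both the rate and the limit law change abruptly at the Feller boundary, and the position of the
parameter relative to that boundary is unknown.

We first recall the closest works. Overbeck \cite{Ove} investigated the MLE of the drift of a
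continuously observed CIR process, and modified it to cover the range where the laws are no
longer equivalent. Ben Alaya and Kebaier \cite{BK1}, \cite{BK2} found its limit laws, among
them the one on the boundary, which involves a Brownian first passage time. Barczy and Pap
\cite{BP} treated the Heston model without jumps. Alfonsi et al.\ \cite{AKR} extended the CIR
results to Wishart processes and showed that the rates are optimal. Du Roy de Chaumaray
\cite{DRC} and Dehtiar et al.\ \cite{DMR} proposed other estimators, which do not need the
Feller condition. Recently, Ning \cite{Nin} proved local asymptotic normality for high
frequency CIR data under the strict Feller condition. As far as we know, the coverage of
likelihood confidence sets near the boundary has not been examined.

Barczy et al.\ \cite{BBKP} considered the jump-type Heston model
\begin{equation}\label{SDE}
 \begin{cases}
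  \dd Y_t=\kappa(\theta-Y_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
  \dd S_t=\mu S_t\,\dd t+S_t\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr)
          +S_{t-}\,\dd L_t,
 \end{cases}\qquad t\in[0,\infty).
\end{equation}
Here $W$ and $B$ are standard Wiener processes, $L$ is a L\'evy process with no Gaussian part
and with jumps greater than $-1$, and the three processes are independent. The values
$\sigma>0$, $\varrho\in(-1,1)$, $(Y_0,S_0)=(y_0,s_0)\in(0,\infty)^2$ and the law of $L$ are
known, and the parameter is $\bpsi=(\theta,\kappa,\mu)\in\Psi:=(0,\infty)^2\times\RR$.
They proved that the MLE is asymptotically normal at rate $T^{1/2}$ if
$\theta\kappa>\frac{\sigma^2}{2}$. If $\theta\kappa=\frac{\sigma^2}{2}$, the MLE of $\mu$
converges at rate $T$ to a non-normal law, which is not centered unless $\varrho=0$. They
pointed out that a user cannot tell in advance which theorem applies, and suggested a
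preliminary test.

The aim of this paper is to find out what happens to a user who ignores the boundary altogether
and compares the likelihood ratio statistics with the usual chi-squared quantiles. For $\mu$,
this user reports the interval
\begin{equation}\label{interval}
 \widehat\mu_T\pm z\Bigl(\int_0^T\frac{\dd u}{Y_u}\Bigr)^{-1/2},
\end{equation}
where $\widehat\mu_T$ is the MLE and $z$ is the standard normal quantile of order
$1-\frac{\alpha}{2}$. We show that, uniformly on compact subsets of
$\{\theta\kappa\geq\frac{\sigma^2}{2}\}$, this interval misses $\mu$ with probability
\[
 \alpha-\frac{4\varrho^2z\varphi(z)}{\kappa^2T^2}
 \sum_{k=1}^\infty\frac{k}{(k-1+2\theta\kappa/\sigma^2)^3}+O(T^{-3}),
\]
where $\varphi$ is the standard normal density. In regular models, an error of second order in
the sample size is normally reached only after a Bartlett correction, see Barndorff-Nielsen and
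Hall \cite{BNH}. Here no correction is needed, even on the boundary, where for $\varrho\neq0$
neither one-sided error tends to $\frac{\alpha}{2}$. Just below the boundary some of the
confidence sets fail, and we determine which ones.

The sections are arranged as follows. Section \ref{Prel} contains a time change and some facts
on first passage times. In Section \ref{LRS} we express the likelihood ratio statistics through
three normalized errors. In Section \ref{Asy} we find the limit laws of these errors along
sequences of parameters on either side of the boundary (Theorem \ref{Thm_limit}). Section
\ref{Above} gives the uniform Wilks theorem and the expansion above (Theorems \ref{Thm_Wilks}
and \ref{Thm_exp}). In Section \ref{Below} we drop the Feller condition and compute the worst
case levels (Theorem \ref{Thm_size}). In Section \ref{Test} we show that the likelihood ratio
test is an optimal choice for the test suggested in \cite{BBKP} (Theorem \ref{Thm_test}).
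Section \ref{Num} gives some numerical values. The appendices contain a change of measure, a
martingale central limit theorem and a density formula.

Several tools are borrowed. The chi-squared property of the inverse Gaussian law is due to
Shuster \cite{Shu}. The independence argument in Section \ref{Asy} is that of the asymptotic
Knight theorem, see Revuz and Yor \cite[Section XIII.2]{RY}. Appendix \ref{App_density} starts
from a formula of Yor \cite{Yor}. Finding uniform levels through drifting parameters is
standard in econometrics, see Mikusheva \cite{Mik} and Andrews and Guggenberger \cite{AG}.

\section{Preliminaries}\label{Prel}

Put
\[
 c:=\frac{2\theta\kappa}{\sigma^2}-1,\qquad
 \Psi_+:=\{\bpsi\in\Psi:c\geq0\},\qquad \Psi_0:=\{\bpsi\in\Psi:c=0\}.
\]
The time $\tau_0:=\inf\{t:Y_t=0\}$ is almost surely infinite if $\bpsi\in\Psi_+$. With
$\br:=\sqrt{1-\varrho^2}$, the processes $W':=\varrho W+\br B$ and $W'':=\br W-\varrho B$ are
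independent standard Wiener processes. Let
\[
 I_t:=\int_0^t\frac{\dd u}{Y_u},\qquad V_t:=\int_0^tY_u\,\dd u,\qquad
 H_t:=\int_0^t\sqrt{Y_u}\,\dd W''_u .
\]
By \cite[Proposition 2.1, Remarks 2.4 and 2.5]{BBKP}, for every $\bpsi\in\Psi$ the SDE
\eqref{SDE} has a pathwise unique strong solution, and the paths of $Y$ and $L$ on $[0,T]$ can
be recovered from that of $S$. Hence we also observe
\begin{equation}\label{X}
 \begin{aligned}
  X'_t&:=\int_0^t\frac{\dd S_u}{S_{u-}}-L_t=\mu t+\int_0^t\sqrt{Y_u}\,\dd W'_u,\\
  X''_t&:=Y_t-y_0-\varrho\sigma X'_t
        =(\theta\kappa-\varrho\sigma\mu)t-\kappa V_t+\sigma\br H_t .
 \end{aligned}
\end{equation}
Further, let
\begin{gather*}
 A_t:=\frac{\sigma^2}{4}I_t,\qquad D_t:=\frac12\log\frac{Y_t}{y_0}+\frac{\kappa t}{2},\\
 \ell=\ell_T:=\frac12\log\frac{\sigma^2(\ee^{\kappa T}-1)}{2\kappa y_0},\qquad
 \xi_T:=\frac{2\kappa Y_T}{\sigma^2(1-\ee^{-\kappa T})}.
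\end{gather*}
Then $D_T=\ell+\frac12\log\xi_T$, and $\ell=\frac{\kappa T}{2}+O(1)$ as $T\to\infty$, uniformly
on compact subsets of $\Psi$. The classical non-central chi-squared law of $Y_T$ reads
\begin{equation}\label{Laplace}
 \EE(\ee^{-u\xi_T})=(1+u)^{-1-c}\exp\Bigl\{-\frac{u\,\ee^{-2\ell}}{1+u}\Bigr\},\qquad u\geq0.
\end{equation}
Throughout, $N_1,N_2,N_3$ are standard normal variables, independent of each other and of
everything else, and $\oF_d(x):=\PP(\chi^2_d>x)$, $x\in\RR$.

The first statement is Lamperti's time change, written for our model.

\begin{Pro}\label{Pro_time}
Let $\bpsi\in\Psi$. Then $A_{\tau_0}=\infty$ almost surely, and there is a 2-dimensional
standard Wiener process $\beta=(\beta_1,\beta_2)$ such that
\begin{equation}\label{Lamperti}
 M_t:=\frac{\sigma}{2}\int_0^t\frac{\dd(W_u,B_u)}{\sqrt{Y_u}}=\beta(A_t),\qquad
 D_t=\beta_1(A_t)+cA_t,\qquad t<\tau_0.
\end{equation}
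Almost surely on $\{\tau_0<\infty\}$,
\begin{equation}\label{recover}
 \theta\kappa=\frac{\sigma^2}{2}+\lim_{t\uparrow\tau_0}\frac{\log Y_t}{I_t},\qquad
 \mu=\lim_{t\uparrow\tau_0}\frac{1}{I_t}\int_0^t\frac{\dd X'_u}{Y_u}.
\end{equation}
\end{Pro}

\begin{proof}
By It\^o's formula, $D-cA$ is the first coordinate of $M$ on $[0,\tau_0)$. On
$\{A_{\tau_0}<\infty\}$ the process $M$, and hence $D$, has a finite limit at $\tau_0$. This is
impossible if $\tau_0<\infty$, since then $D_t\to-\infty$. It is also impossible if
$\tau_0=\infty$, since it would give $Y_t\to0$ and so $A_\infty=\infty$. The coordinates of $M$
are orthogonal with common quadratic variation $A$, so time change and L\'evy's
characterization give \eqref{Lamperti}. Finally, \eqref{recover} follows from \eqref{X},
\eqref{Lamperti} and $\beta(s)/s\to0$ as $s\to\infty$.
\end{proof}

For $h\in\RR$ and a standard Wiener process $\mathcal W$, put
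\[
 \cT_h:=\inf\{s\geq0:\mathcal W_s+hs=1\},\qquad
 U_h:=\frac{1-h\cT_h}{\sqrt{\cT_h}}\quad\text{on }\{\cT_h<\infty\},
\]
and $U_h:=0$ on $\{\cT_h=\infty\}$. We also set $\cT_{-\infty}:=\infty$ and $U_{-\infty}:=0$.

\begin{Lem}\label{Lem_IG}
{\rm(i)} If $h\geq0$, then $\cT_h^{-1/2}=\frac12\bigl(U_h+\sqrt{U_h^2+4h}\bigr)$, and $U_h$ has
the density
\[
 \varphi(u)\Bigl(1+\frac{u}{\sqrt{u^2+4h}}\Bigr),\qquad u\in\RR\setminus\{0\}.
\]
In particular, $U_h^2$ has the $\chi^2_1$ law (Shuster \cite{Shu}).

{\rm(ii)} If $h\in(-\infty,0)$, then $\PP(\cT_h<\infty)=\ee^{2h}$, and, given $\cT_h<\infty$,
the variable $U_h$ is distributed as $\sqrt{4|h|+N_1^2}$.
\end{Lem}

\begin{proof}
On $(0,\infty)$, $\cT_h$ has the density $s^{-3/2}\varphi((1-hs)/\sqrt s)$, so $\cT_h^{-1/2}$
has the density $2\varphi(y-h/y)$. The substitution $u=y-h/y$ gives (i). For (ii), use
$(1-hs)^2/s=(1+hs)^2/s-4h$. It shows that the density of $\cT_h$ is $\ee^{2h}$ times that of
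$\cT_{-h}$, and then that the conditional law of $U_h^2$ is the law of $U_{-h}^2+4|h|$. Also,
$U_h>0$ when $\cT_h<\infty$.
\end{proof}

We say that a sequence $(\bpsi_n,T_n)$ in $\Psi\times(0,\infty)$ is \emph{of type}
$h\in[-\infty,\infty]$ if
\[
 \bpsi_n\to\bpsi\in\Psi,\qquad T_n\to\infty,\qquad
 \frac{c_n\kappa_nT_n}{2}
 =\frac{\kappa_nT_n}{\sigma^2}\Bigl(\theta_n\kappa_n-\frac{\sigma^2}{2}\Bigr)\to h .
\]
If $T_n\to\infty$ and the $\bpsi_n$ stay in a compact subset of $\Psi$, then some subsequence
has a type. Uniform statements can therefore be checked along such sequences. Along them, all
processes correspond to $\bpsi_n$, and we write $T$ and $\ell$ for $T_n$ and $\ell_{T_n}$.

\begin{Lem}\label{Lem_unif}
Along a sequence of any type, $V_T/T\stoch\theta$, $D_T/\ell\stoch1$ and
$\sup_{t\leq T}D_t/\ell\stoch1$.
\end{Lem}

\begin{proof}
By \eqref{Laplace}, $\xi_T$ converges in law to a Gamma variable, so $Y_T$ and $D_T-\ell$ are
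tight. Since $\EE(Y_t)\leq y_0+\theta_n$, Doob's inequality gives
$\sup_{t\leq T}|\int_0^t\sqrt{Y_u}\,\dd W_u|=O_{\PP}(T^{1/2})$. The first equation of
\eqref{SDE} now yields $V_T/T\stoch\theta$ and $\sup_{t\leq T}Y_t=O_{\PP}(T)$. The latter
implies $\sup_{t\leq T}D_t\leq\ell+O_{\PP}(\log T)$.
\end{proof}

\section{Likelihood ratio statistics}\label{LRS}

We use the coordinates $(a,\kappa,\mu)$, where $a=\theta\kappa$, and abbreviate
$b:=a-\varrho\sigma\mu$. On $\{T<\tau_0\}$, let
\[
 \Lambda_T(a,\kappa,\mu):=\mu\int_0^T\frac{\dd X'_u}{Y_u}-\frac{\mu^2I_T}{2}
 +\frac{1}{\sigma^2\br^2}\biggl(\int_0^T\frac{b-\kappa Y_u}{Y_u}\,\dd X''_u
 -\frac12\int_0^T\frac{(b-\kappa Y_u)^2}{Y_u}\,\dd u\biggr),
\]
and write $\Lambda_T(\bpsi):=\Lambda_T(\theta\kappa,\kappa,\mu)$. Up to a term free of the
parameter, this is the log-likelihood of \cite[Lemma 3.1]{BBKP}. On $\{T<\tau_0\}$ it keeps this
meaning for all $\bpsi\in\Psi$, see Lemma \ref{Lem_RN}. As in \cite{BBKP}, the MLE
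$(\widehat a_T,\widehat\kappa_T,\widehat\mu_T)$ is its maximizer over $\RR^3$. The likelihood
ratio statistic is $Q_T:=2(\max\Lambda_T-\Lambda_T)$. Minimizing it over two of the three
coordinates gives the profile statistics $Q^{(1)}_T(a)$, $Q^{(2)}_T(\kappa)$ and
$Q^{(3)}_T(\mu)$.

On $\{\tau_0\leq T\}$, the true $a$ and $\mu$ are known from \eqref{recover}, and only the
terms of $\Lambda_T$ containing $\kappa$ are needed. Accordingly, with the recovered value of
$b$, we put $\widehat\kappa_T:=(bT-X''_T)/V_T$. We let
$Q_T:=V_T(\widehat\kappa_T-\kappa)^2/(\sigma^2\br^2)$ if $(a,\mu)$ is the recovered pair, and
$Q_T:=\infty$ otherwise. The profile statistics are defined as before.

On $\{T<\tau_0\}$, let
\[
 (Z_{T,1},Z_{T,2}):=\frac{M_T}{\sqrt{A_T}},\qquad r_T:=\frac{T}{\sqrt{I_TV_T}},
\]
and on $\{\tau_0\leq T\}$ let $Z_{T,1}=Z_{T,2}=r_T:=0$. Since $Y$ is not constant, $r_T<1$
almost surely. Finally, put
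\[
 Z_{T,3}:=\frac{r_T(\br Z_{T,1}-\varrho Z_{T,2})-H_T/\sqrt{V_T}}{\sqrt{1-r_T^2}},\qquad
 \omega_T:=\frac{\br\,r_T}{\sqrt{1-r_T^2}},
\]
and $Z_T:=(Z_{T,1},Z_{T,2},Z_{T,3})$.

\begin{Pro}\label{Pro_Q}
At the true parameter $\bpsi\in\Psi$, almost surely,
\begin{align*}
 Q_T(\bpsi)&=\|Z_T\|^2,&
 Q^{(1)}_T(\theta\kappa)&=\frac{(Z_{T,1}+\omega_TZ_{T,3})^2}{1+\omega_T^2},\\
 Q^{(2)}_T(\kappa)&=Z_{T,3}^2,&
 Q^{(3)}_T(\mu)&=(\varrho Z_{T,1}+\br Z_{T,2})^2 .
\end{align*}
On $\{T<\tau_0\}$ we also have $\sqrt{I_T}(\widehat\mu_T-\mu)=\varrho Z_{T,1}+\br Z_{T,2}$ and
\begin{equation}\label{Qtest}
 Q^{(1)}_T\Bigl(\frac{\sigma^2}{2}\Bigr)
 =\frac{(D_T/\sqrt{A_T}+\omega_TZ_{T,3})^2}{1+\omega_T^2}.
\end{equation}
\end{Pro}

\begin{proof}
On $\{\tau_0\leq T\}$, \eqref{X} gives $\widehat\kappa_T-\kappa=-\sigma\br H_T/V_T$, which
proves the formulas there. On $\{T<\tau_0\}$, let $\Delta a,\Delta b,\Delta\kappa,\Delta\mu$
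denote the MLE minus the argument of $Q_T$. Since $\Lambda_T$ is quadratic,
$Q_T=e_1^2+e_2^2+e_3^2$, where
\[
 e_1:=\sqrt{I_T}\,\Delta\mu,\qquad
 e_2:=\frac{I_T\Delta b-T\Delta\kappa}{\sigma\br\sqrt{I_T}},\qquad
 e_3:=\frac{\sqrt{V_T(1-r_T^2)}}{\sigma\br}\,\Delta\kappa .
\]
Moreover, $\sqrt{I_T}\,\Delta a/\sigma=\varrho e_1+\br e_2+\omega_Te_3$. Minimizing $Q_T$ under
one linear constraint gives
\[
 Q^{(1)}_T=\frac{I_T(\Delta a)^2}{\sigma^2(1+\omega_T^2)},\qquad
 Q^{(2)}_T=e_3^2,\qquad Q^{(3)}_T=e_1^2 .
\]
At the true parameter, the likelihood equations and \eqref{X} give
\[
 I_T\Delta\mu=\int_0^T\frac{\dd W'_u}{\sqrt{Y_u}},\qquad
 I_T\Delta b-T\Delta\kappa=\sigma\br\int_0^T\frac{\dd W''_u}{\sqrt{Y_u}},\qquad
 T\Delta b-V_T\Delta\kappa=\sigma\br H_T .
\]
Thus $e_1=\varrho Z_{T,1}+\br Z_{T,2}$, $e_2=\br Z_{T,1}-\varrho Z_{T,2}$ and $e_3=Z_{T,3}$,
and the four formulas follow. Replacing the true $a$ by $\frac{\sigma^2}{2}$ adds $c\sqrt{A_T}$
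to $\sqrt{I_T}\,\Delta a/\sigma$, so \eqref{Qtest} follows from \eqref{Lamperti}.
\end{proof}

For $\alpha\in(0,1)$, let $z,q_3>0$ satisfy $\oF_1(z^2)=\oF_3(q_3)=\alpha$. The usual
confidence sets are $\{Q_T\leq q_3\}$ and $\{Q^{(j)}_T\leq z^2\}$, $j\in\{1,2,3\}$. We denote by
$p_T(\bpsi)$ and $p^{(j)}_T(\bpsi)$ the probabilities that they miss the true value. On
$\{T<\tau_0\}$, the set for $j=3$ is the interval \eqref{interval}.

\section{Asymptotic behavior of the normalized errors}\label{Asy}

\begin{Thm}\label{Thm_limit}
Consider a sequence of type $h$ with limit $\bpsi$.

{\rm(i)} If $h=\infty$, then $c_nA_T/\ell\stoch1$, $r_T^2\stoch\frac{c}{1+c}$ and
$Z_T\distr(N_1,N_2,N_3)$.

{\rm(ii)} If $h\in[-\infty,\infty)$, then $r_T\stoch0$ and, in $[0,\infty]\times\RR^4$,
\[
 \Bigl(\frac{A_T}{\ell^2},\one_{\{T<\tau_0\}},Z_T\Bigr)\distr
 \bigl(\cT_h,\one_{\{\cT_h<\infty\}},U_h,N_2\one_{\{\cT_h<\infty\}},N_3\bigr).
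\]
\end{Thm}

\begin{Rem}
Constant sequences in $\Psi_+$ are of type $\infty$ or $0$, and for them the statement can be
read off from the proofs of \cite[Theorems 5.1 and 5.3]{BBKP}. Negative types cannot be reached
from these by contiguity, since $\PP(\tau_0\leq T)\to1-\ee^{2h}>0$.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{Thm_limit}]
Put $h_n:=c_n\ell$, so that $h_n\to h$. Let
\[
 \beta^n(s):=\beta(\ell^2s)/\ell,\qquad \cT^n(x):=\inf\{s\geq0:\beta^n_1(s)+h_ns=x\}.
\]
By \eqref{Lamperti}, $\beta^n_1(s)+h_ns=D_t/\ell$ for $s=A_t/\ell^2$, $t<\tau_0$. Hence, by
Lemma \ref{Lem_unif}, for each $\varepsilon\in(0,1)$,
\begin{equation}\label{sandwich}
 \PP\Bigl(\cT^n(1-\varepsilon)\leq\frac{A_T}{\ell^2}\leq\cT^n(1+\varepsilon)\Bigr)\to1 .
\end{equation}
This includes the case $\tau_0\leq T$. Indeed, then $A_T=\infty$ and $A_t$ runs through
$[0,\infty)$ before time $T$, so $\sup_{t\leq T}D_t<(1+\varepsilon)\ell$ forces
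$\cT^n(1+\varepsilon)=\infty$. Note that $\{T<\tau_0\}=\{A_T<\infty\}$ almost surely.

Let $h=\infty$. For large $n$ we have $c_n>0$, and $h_n\cT^n(x)$ has mean $x$ and variance
$x/h_n$. So \eqref{sandwich} gives $c_nA_T/\ell\stoch1$, and Lemma \ref{Lem_unif} gives
$r_T\stoch r:=\sqrt{c/(1+c)}<1$. We have
\begin{equation}\label{bracket}
 \dd\langle M,H\rangle_t=\frac{\sigma}{2}(\br,-\varrho)\,\dd t,\qquad t<\tau_0.
\end{equation}
Apply Lemma \ref{Lem_CLT} to $(M\sqrt{c_n/\ell},\,H/\sqrt{\theta T})$ stopped at $T$. It shows
that $(Z_{T,1},Z_{T,2},H_T/\sqrt{V_T})$ converges in law to
\[
 \bigl(N_1,\,N_2,\,r(\br N_1-\varrho N_2)-\sqrt{1-r^2}\,N_3\bigr),
\]
which proves (i).

Let $h=-\infty$. By \eqref{sandwich},
$\PP(T<\tau_0)\leq\PP(\cT^n(\frac12)<\infty)+o(1)=\ee^{h_n}+o(1)\to0$. It remains to apply
Lemma \ref{Lem_CLT} to $H_T/\sqrt{\theta T}$.

Now let $h\in\RR$. We first show that $\beta^n$ and $H_T/\sqrt{\theta T}$ are asymptotically
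independent. For $v\in\RR$ and a compactly supported step function $f:[0,\infty)\to\RR^2$,
consider the continuous martingale
\[
 \frac1\ell\int_0^{t\wedge\tau_0}f(A_u/\ell^2)\cdot\dd M_u+\frac{vH_{t\wedge T}}{\sqrt{\theta T}},
 \qquad t\geq0 .
\]
Its terminal value is $\int_0^\infty f\cdot\dd\beta^n+vH_T/\sqrt{\theta T}$. By
\eqref{bracket}, its total quadratic variation is
\[
 \int_0^\infty\|f(s)\|^2\,\dd s+\frac{v^2V_T}{\theta T}+O\Bigl(\frac{\sqrt T}{\ell}\Bigr)
 \stoch\int_0^\infty\|f(s)\|^2\,\dd s+v^2 .
\]
Lemma \ref{Lem_CLT} and tightness of the marginals give
$(\beta^n,-H_T/\sqrt{V_T})\distr(\beta,N_3)$. The law of $\beta^n$ does not depend on $n$, so,
by Lusin's theorem,
\begin{equation}\label{indep}
 \bigl(F(\beta^n),-H_T/\sqrt{V_T}\bigr)\distr\bigl(F(\beta),N_3\bigr)
\end{equation}
for every Borel map $F$ with values in $[0,\infty]\times\RR^3$.

Let $\cT_h^n$ be the first time at which $\beta^n_1(s)+hs=1$. We claim that, for each
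$\varepsilon'>0$, with probability tending to one, $A_T/\ell^2$ and $\cT^n_h$ are either both
infinite, or both finite and at distance at most $\varepsilon'$. Given
$\cT^n(1-\varepsilon)<\infty$, the difference $\cT^n(1+\varepsilon)-\cT^n(1-\varepsilon)$ has
the law of $\cT^n(2\varepsilon)$. Since $(h_n)$ is bounded, this tends to $0$ in probability as
$\varepsilon\downarrow0$, uniformly in $n$. So \eqref{sandwich} proves the claim with
$\cT^n(1)$ in place of $\cT^n_h$. To replace $h_n$ by $h$, fix a typical Wiener path. If the
path with drift $h$ reaches $1$, it exceeds $1$ immediately, so the passage times with drifts
$h_n$ converge. Otherwise $h<0$, the supremum is less than $1$, and the path tends to $-\infty$
linearly, so the passage times with drifts $h_n$ are eventually infinite. The claim follows.

On $\{T<\tau_0\}$ we have $(Z_{T,1},Z_{T,2})=\beta^n(s)/\sqrt s$ with $s=A_T/\ell^2$. Let
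$F(\beta^n)$ be $(\cT^n_h,1,\beta^n(\cT^n_h)/\sqrt{\cT^n_h})$ if $\cT^n_h<\infty$, and
$(\infty,0,0,0)$ otherwise. By the claim, the distance between $F(\beta^n)$ and
$(A_T/\ell^2,\one_{\{T<\tau_0\}},Z_{T,1},Z_{T,2})$ tends to $0$ in probability. In particular,
$1/I_T=O_{\PP}(T^{-2})$, so $r_T\stoch0$ and $Z_{T,3}+H_T/\sqrt{V_T}\stoch0$. Now (ii) follows
from \eqref{indep} and the independence of $\beta_1$ and $\beta_2$.
\end{proof}

\section{Confidence sets under the Feller condition}\label{Above}

\begin{Thm}\label{Thm_Wilks}
If $K\subset\Psi_+$ is compact, then
\[
 \sup_{\bpsi\in K}\,\sup_{x\in\RR}\,\bigl|\PP_\bpsi(Q_T(\bpsi)>x)-\oF_3(x)\bigr|\to0
 \qquad\text{as }T\to\infty.
\]
The same holds for $Q^{(1)}_T(\theta\kappa)$, $Q^{(2)}_T(\kappa)$ and $Q^{(3)}_T(\mu)$, with
$\oF_1$ in place of $\oF_3$.
\end{Thm}

\begin{proof}
Take a sequence of type $h$ in $K$. Then $h\in[0,\infty]$. If $h<\infty$, Lemma \ref{Lem_IG}
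shows that the density of $(U_h,N_2,N_3)$ is the standard normal density on $\RR^3$ plus an odd
function. So, for every $h\in[0,\infty]$, a quadratic form of the limit of $Z_T$ has the same
law as that form of $(N_1,N_2,N_3)$. By Theorem \ref{Thm_limit}, $\omega_T$ converges in
probability to a constant. Proposition \ref{Pro_Q} now gives the chi-squared limits, and
P\'olya's theorem gives uniformity in $x$.
\end{proof}

For the rate of return, the approximation is much more accurate than this proof suggests.

\begin{Thm}\label{Thm_exp}
If $K\subset\Psi_+$ is compact, then, uniformly in $\bpsi\in K$ and $\alpha\in(0,1)$,
\begin{equation}\label{expansion}
 p^{(3)}_T(\bpsi)=\alpha-\frac{4\varrho^2z\varphi(z)}{\kappa^2T^2}
 \sum_{k=1}^\infty\frac{k}{(k+c)^3}+O(T^{-3})\qquad\text{as }T\to\infty.
\end{equation}
\end{Thm}

\begin{Rem}\label{Rem_skew}
For fixed $\alpha$ and $\varrho\neq0$, the interval \eqref{interval} is therefore conservative
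on all of $K$ when $T$ is large. This is a two-sided phenomenon. On $\Psi_0$, Theorem
\ref{Thm_limit} gives $\sqrt{I_T}(\widehat\mu_T-\mu)\distr\varrho|N_1|+\br N_2$. This is the
skew-normal law of Azzalini \cite{Azz}, whose two tails are unequal.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{Thm_exp}]
Given $W$, the variable $Z_{T,2}$ is standard normal. Hence
\[
 p^{(3)}_T(\bpsi)=\EE f\Bigl(\frac{D_T-cA_T}{\sqrt{A_T}}\Bigr),\qquad
 f(u):=\PP(|\varrho u+\br N_2|>z).
\]
The function $f$ is even, and each of its derivatives is bounded uniformly in $z$. From
$\EE f(N_1+u)=\PP(|N_1+\varrho u|>z)$ we get
\begin{equation}\label{f2}
 \EE f(N_1)=\alpha,\qquad f_2:=\EE f''(N_1)=2\varrho^2z\varphi(z).
\end{equation}
Below, $T$ is so large that $\ell\geq40$, and all constants are uniform in $\bpsi\in K$ and in
$z$.

\emph{Step 1: a mixture of first passage laws.} We use the contour $\cC$, the kernel $k_w$ and
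the complex measure $\nu$ on $(0,\infty)\times\cC$ from Appendix \ref{App_density}. For real
$x$ and $|\arg w|<\frac{\pi}{4}$, put
\[
 \Xi(x,w):=\int_0^\infty f\Bigl(\frac{x-cs}{\sqrt s}\Bigr)k_w(s)\,\dd s .
\]
This function is smooth, and holomorphic in $w$. By Lemma \ref{Lem_density}(i),
$|\partial_x^j\Xi|\leq C\ell^{-j/2}$ if $\operatorname{Re}w\geq\ell/3$ and
$|\operatorname{Im}w|\leq\sqrt\ell$. Cauchy's inequality on discs of radius $\sqrt\ell/2$ gives
\begin{equation}\label{deriv}
 |\partial_x^j\partial_w^k\Xi(x,w)|\leq C\ell^{-(j+k)/2},\qquad
 j+k\leq6,\quad x\in\RR,\quad\operatorname{Re}w\geq\frac{\ell}{2},\quad|\operatorname{Im}w|\leq\pi .
\end{equation}
In integrals with respect to $\nu(\dd\xi,\dd\zeta)$ we take
\begin{equation}\label{xw}
 x=\ell+\tfrac12\log\xi,\qquad w=\ell-\tfrac12\log\xi+\log\zeta .
\end{equation}
If $|\log\xi|\leq\ell$, then $(x,w)$ lies in the convex set in \eqref{deriv}, and the
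exponential factor in \eqref{density} is $1+O(\ee^{-\ell})$. By \eqref{Laplace} and Markov's
inequality, applied to $\xi_T$ and to $\exp\{-\ee^{\ell}\xi_T\}$, we have
$\PP(|\log\xi_T|>\ell)=O(\ee^{-\ell})$. So Lemma \ref{Lem_density}(ii) yields
\[
 p^{(3)}_T(\bpsi)=\int_{\{|\log\xi|\leq\ell\}}\Xi(x,w)\,\dd\nu+O(\ee^{-\ell}).
\]

\emph{Step 2: Taylor expansion.} Expand $\Xi$ around $(\ell,\ell)$ up to degree five. By
\eqref{deriv}, the remainder is at most $C\ell^{-3}(|\log\xi|+|\log\zeta|)^6$ in modulus. The
Taylor polynomial is determined by real arguments, and we write it in the variables $x-w$ and
$w-\ell$. The integral of $\exp\{\frac12|\log\xi|+|\log\zeta|\}$ with respect to $|\nu|$ is
bounded, so the restriction $|\log\xi|\leq\ell$ can be dropped from the integral of the
polynomial at an exponentially small cost. With $g_j(w):=(\partial_x^j\Xi)(w,w)$, $w>0$, we
obtain
\begin{equation}\label{Taylor}
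 p^{(3)}_T(\bpsi)=\sum_{j+k\leq5}\frac{g_j^{(k)}(\ell)}{j!\,k!}\,m_{j,k}+O(\ell^{-3}),\qquad
 m_{j,k}:=\int(x-w)^j(w-\ell)^k\,\dd\nu .
\end{equation}

\emph{Step 3: the moments.} By Euler's integral for $\Gamma$ and Hankel's integral for
$1/\Gamma$, for small real $u$ and $v$,
\[
 \int\ee^{u(x-w)+v(w-\ell)}\,\dd\nu=\int\xi^{u-v/2}\zeta^{v-u}\,\dd\nu
 =\frac{\Gamma(1+c+u-v/2)}{\Gamma(1+c+u-v)} .
\]
At $v=0$ this equals $1$ for all $u$, and its derivative in $v$ is
$\frac12(\log\Gamma)'(1+c+u)$. Consequently,
\begin{equation}\label{moments}
 m_{0,0}=1,\qquad m_{j,0}=0\ \ (j\geq1),\qquad
 m_{1,1}=\frac12\sum_{k=1}^\infty\frac1{(k+c)^2},\qquad
 m_{2,1}=-\sum_{k=1}^\infty\frac1{(k+c)^3}.
\end{equation}

\emph{Step 4: the coefficients.} For $w>0$ and $h:=cw$, the function $k_w$ is the density of
$w^2\cT_h$. Hence $g_j(w)=w^{-j}\EE\bigl(\cT_h^{-j/2}f^{(j)}(U_h)\bigr)$. Put
$y_\pm:=\frac12(u\pm\sqrt{u^2+4h})$. By Lemma \ref{Lem_IG}(i),
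\[
 g_j(w)=\frac1{w^j}\int_\RR f^{(j)}(u)\frac{2y_+^{j+1}}{y_+-y_-}\varphi(u)\,\dd u
       =\frac1{w^j}\int_\RR f^{(j)}(u)\frac{y_+^{j+1}-y_-^{j+1}}{y_+-y_-}\varphi(u)\,\dd u .
\]
For the second equality we averaged over $u\mapsto-u$, which turns $y_+$ into $-y_-$ and
$f^{(j)}$ into $(-1)^jf^{(j)}$. The last fraction is a polynomial in $u=y_++y_-$ and
$h=-y_+y_-$, of degree at most $j/2$ in $h$. For $j=0,1,2$ it equals $1$, $u$ and $u^2+h$.
Using $\EE(N_1f'(N_1))=f_2$, we get
\[
 g_0(w)=\alpha,\qquad g_1(w)=\frac{f_2}{w},\qquad
 g_2(w)=\frac{cf_2}{w}+\frac{\EE(N_1^2f''(N_1))}{w^2},
\]
and $g_j^{(k)}(\ell)=O(\ell^{-\lceil j/2\rceil-k})$ in general.

Thus the terms of \eqref{Taylor} with exactly one of $j,k$ equal to zero vanish. Those with
$j,k\geq1$ are $O(\ell^{-3})$, except for $(j,k)=(1,1)$ and $(2,1)$. By \eqref{moments},
\[
 p^{(3)}_T(\bpsi)=\alpha-\frac{f_2}{2\ell^2}\sum_{k=1}^\infty
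 \Bigl(\frac1{(k+c)^2}-\frac{c}{(k+c)^3}\Bigr)+O(\ell^{-3}).
\]
Together with \eqref{f2} and $\ell=\frac{\kappa T}{2}+O(1)$, this is \eqref{expansion}.
\end{proof}

\section{Confidence sets without the Feller condition}\label{Below}

\begin{Thm}\label{Thm_size}
Let $\alpha\in(0,1)$, and let $K\subset\Psi$ be a compact set whose interior meets $\Psi_0$.

{\rm(i)} The region for $\bpsi$ and the interval for $\kappa$ keep their level:
\[
 \lim_{T\to\infty}\sup_{\bpsi\in K}p_T(\bpsi)
 =\lim_{T\to\infty}\sup_{\bpsi\in K}p^{(2)}_T(\bpsi)=\alpha .
\]

{\rm(ii)} For the interval for $\theta\kappa$,
\[
 \lim_{T\to\infty}\sup_{\bpsi\in K}p^{(1)}_T(\bpsi)=\ee^{-z^2/2}=\oF_2(z^2)>\alpha .
\]

{\rm(iii)} The equation
\begin{equation}\label{critical}
 \frac{\varrho^2}{1-\varrho^2}\int_0^z
 \exp\Bigl\{-\frac{\varrho^2(z^2-v^2)}{2(1-\varrho^2)}\Bigr\}\,\dd v=\frac{\alpha}{2\varphi(z)}
\end{equation}
has a unique solution $\varrho_\alpha$ in $(0,1)$. For the interval for $\mu$, the limit
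$\lim_{T\to\infty}\sup_{\bpsi\in K}p^{(3)}_T(\bpsi)$ exists. It equals $\alpha$ if
$|\varrho|\leq\varrho_\alpha$, and it lies in $(\alpha,\ee^{-z^2/2}]$ if
$|\varrho|>\varrho_\alpha$.
\end{Thm}

\begin{Rem}
Replacing $z^2$ by the $\chi^2_2$ quantile $2\log(1/\alpha)$ thus repairs both intervals, and
no smaller constant repairs the one for $\theta\kappa$. The failures are not caused by our
convention on $\{\tau_0\leq T\}$, where these two intervals always cover. They occur on paths
that stay positive, for which the formulas of \cite{BBKP} can be used as they stand.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{Thm_size}]
Given $T_n\to\infty$, every type $h\in\RR$ is realized by a sequence in $K$. So each limit in
the theorem is the supremum over $h\in\RR$ of the limiting miss probability along sequences of
type $h$, provided the types $\pm\infty$ give nothing larger. For $h\in[0,\infty]$ all four miss
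probabilities tend to $\alpha$, as in the proof of Theorem \ref{Thm_Wilks}. For $h=-\infty$ they
tend to $\oF_1(q_3)$, $0$, $\alpha$ and $0$, none of which exceeds $\alpha$.

It remains to treat $h=-\delta/4$ with $\delta\in(0,\infty)$. By Theorem \ref{Thm_limit} and
Lemma \ref{Lem_IG}(ii), $\omega_T\stoch0$, and the limit law of $Z_T$ is that of
\[
 \Bigl(\sqrt{\delta+N_1^2},N_2,N_3\Bigr)\ \text{ with probability }\ee^{-\delta/2},
 \qquad(0,0,N_3)\ \text{ otherwise.}
\]
The resulting limit laws of the four statistics have no atoms in $(0,\infty)$.

(i) The claim for $\kappa$ is immediate. The variable $E:=N_1^2+N_2^2$ is exponential, and
$\PP(E>\delta)=\ee^{-\delta/2}$. By lack of memory,
$Q_T(\bpsi_n)\distr E\one_{\{E>\delta\}}+N_3^2\leq E+N_3^2$. So the limiting miss probability is
at most $\alpha$.

(ii) Put $q:=z^2$ and $G(x):=\ee^{x/2}\oF_1(x)$. We have $G(x)=\ee^{x/2}$ for $x\leq0$, and
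\[
 G(x)=\int_0^\infty\frac{\ee^{-y/2}}{\sqrt{2\pi(x+y)}}\,\dd y,\qquad x\geq0 .
\]
So $G$ increases strictly up to $G(0)=1$ and then decreases strictly. The limiting miss
probability is $\ee^{-\delta/2}\oF_1(q-\delta)=\ee^{-q/2}G(q-\delta)$. Its maximum
$\ee^{-q/2}$ is attained at $\delta=q$.

(iii) The limiting miss probability is
\[
 \Pi(\delta):=\ee^{-\delta/2}\PP(R>q),\qquad R:=\Bigl(\varrho\sqrt{\delta+N_1^2}+\br N_2\Bigr)^2 .
\]
If $\varrho=0$, then $\Pi(\delta)=\ee^{-\delta/2}\alpha\leq\alpha$. Let $\varrho\neq0$ and
$\eta:=\varrho^2/(2\br^2)$. Integrating first over $N_2$ and then over $N_1$,
\[
 \EE(\ee^{-uR})=\frac1{\sqrt{1+2u}}\exp\Bigl\{-\frac{\delta\varrho^2u}{1+2\br^2u}\Bigr\},
 \qquad u\geq0 .
\]
Thus $R$ is distributed as $N_1^2+J$, where $J$ is an independent compound Poisson variable
with exponential jumps. The exponential factor above is $\EE(\ee^{-uJ})$ for all
$u>-1/(2\br^2)$, in particular for $u\geq-\frac12$. Therefore
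\[
 \EE\bigl(\ee^{(J-\delta)/2}\ee^{-uJ}\bigr)
 =\exp\Bigl\{-\frac{\delta}{2\br^2}\,\frac{u}{u+\eta}\Bigr\},\qquad u\geq0 .
\]
So $\ee^{(J-\delta)/2}$ is a probability density. Under it, $J$ is a sum of independent
exponential variables of rate $\eta$, whose number is Poisson with mean
$\lambda:=\delta/(2\br^2)$. Hence
\begin{equation}\label{Poisson}
 \Pi(\delta)=\ee^{-q/2}\EE\bigl(\ee^{(J-\delta)/2}G(q-J)\bigr)
 =\ee^{-q/2}\sum_{j=0}^\infty\ee^{-\lambda}\frac{\lambda^j}{j!}\,G_j(q),
\end{equation}
where $G_0:=G$ and $G_{j+1}(x):=\eta\int_{-\infty}^x\ee^{-\eta(x-y)}G_j(y)\,\dd y$. We have
$\ee^{-q/2}G_0(q)=\alpha$ and $0\leq G_j\leq1$. In particular, $\Pi\leq\ee^{-q/2}$.

If $G_1(q)>G_0(q)$, then \eqref{Poisson} gives $\Pi(\delta)>\alpha$ for small $\delta$. Suppose
that $G_1(q)\leq G_0(q)$. Integration by parts gives
\begin{equation}\label{parts}
 \ee^{\eta x}\bigl(G_0(x)-G_1(x)\bigr)=\int_{-\infty}^x\ee^{\eta y}G'(y)\,\dd y .
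\end{equation}
The right-hand side is positive on $(-\infty,0]$ and decreasing on $[0,\infty)$, so
$G_1\leq G_0$ on the whole of $(-\infty,q]$. The map $G_j\mapsto G_{j+1}$ is linear and
positive, and it uses only values to the left of the argument. By induction,
$G_{j+1}\leq G_j$ on $(-\infty,q]$ for all $j$. Hence $\Pi(\delta)\leq\alpha$ for all $\delta$.

It remains to determine the sign of $G_1(q)-G_0(q)$. By \eqref{parts} and
$\int_{-\infty}^0\ee^{\eta y}G'(y)\,\dd y=\br^2$, it is the sign of
\[
 \int_0^q\ee^{\eta y}|G'(y)|\,\dd y-(1-\varrho^2).
\]
As $|\varrho|$ runs from $0$ to $1$, this increases continuously and strictly from $-G(q)$ to
$\infty$, so it has exactly one zero. Another integration by parts, with
$\eta/(\eta+\frac12)=\varrho^2$, gives
\[
 G_1(q)=\varrho^2\Bigl(G_0(q)+\sqrt{\frac2\pi}\int_0^z\ee^{-\eta(z^2-v^2)}\,\dd v\Bigr).
\]
Since $G_0(q)=\alpha\,\ee^{q/2}$, the equation $G_1(q)=G_0(q)$ is \eqref{critical}.
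\end{proof}

\section{Testing the Feller boundary}\label{Test}

The likelihood ratio test of $\theta\kappa=\frac{\sigma^2}{2}$ is
$\phi^*_T:=\one_{\{Q^{(1)}_T(\sigma^2/2)>z^2\}}$. It rejects almost surely on
$\{\tau_0\leq T\}$. A family of tests $\phi_T$, that is, of measurable functions of
$(S_t)_{t\in[0,T]}$ with values in $[0,1]$, is said to have \emph{asymptotic level} $\alpha$ if
$\limsup_{T\to\infty}\sup_{\bpsi\in K_0}\EE_\bpsi(\phi_T)\leq\alpha$ for every compact
$K_0\subset\Psi_0$.

\begin{Thm}\label{Thm_test}
The family $\phi^*_T$ has asymptotic level $\alpha$. Along a sequence of type $h$, its power
tends to $1-\PP(z^{-2}\leq\cT_h<\infty)$ if $h\in\RR$, and to $1$ if $h=\pm\infty$. For every
family $\phi_T$ of asymptotic level $\alpha$ and every compact $K\subset\Psi$,
\[
 \limsup_{T\to\infty}\,\sup_{\bpsi\in K}\,\EE_\bpsi(\phi_T-\phi^*_T)\leq0 .
\]
\end{Thm}

\begin{Rem}
No unbiasedness is required of $\phi_T$, whereas a Gaussian shift model has no uniformly most
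powerful two-sided test. The reason is that, on $\{T<\tau_0\}$, the limiting likelihood ratios
for the types $h$ and $-h$ are proportional.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{Thm_test}]
The level follows from Theorem \ref{Thm_Wilks}. Take a sequence of type $h$ and write
$Q:=Q^{(1)}_T(\frac{\sigma^2}{2})$. We use \eqref{Qtest}, Lemma \ref{Lem_unif} and Theorem
\ref{Thm_limit}. If $h=\infty$, then $D_T^2/A_T=c_n\ell(1+o_{\PP}(1))$, so $Q\stoch\infty$. If
$h=-\infty$, then $\PP(\tau_0\leq T)\to1$. If $h\in\RR$, then $Q=\ell^2/A_T+o_{\PP}(1)$ on
$\{T<\tau_0\}$. This gives the limiting power.

Optimality has to be checked only for $h\in\RR$. Then $c_n\to0$, and
\[
 \bpsi^0_n:=\Bigl(\frac{\sigma^2}{2\kappa_n},\,\kappa_n,\,\mu_n-\frac{\varrho\sigma c_n}{2}\Bigr)
 \in\Psi_0
\]
forms with $T_n$ a sequence of type $0$. Put $\mathcal L_n:=\exp\{c_nD_T-c_n^2A_T/2\}$. Since
$\phi^*_T=1$ on $\{\tau_0\leq T\}$, Lemma \ref{Lem_RN} gives
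\[
 \EE_{\bpsi_n}(\phi_T-\phi^*_T)\leq\EE_{\bpsi^0_n}\bigl((\phi_T-\phi^*_T)\mathcal L_n\bigr).
\]
The function $g(x):=\exp\{h-h^2/(2x)\}$ is bounded and non-decreasing on $(0,\infty)$, and we
extend it continuously to $0$. Under $\bpsi^0_n$, we have $\mathcal L_n-g(Q)\stoch0$ and
$\mathcal L_n\distr\exp\{h-h^2\cT_0/2\}$. The mean of this limit is $\ee^{h-|h|}$, and
\[
 \EE_{\bpsi^0_n}(\mathcal L_n)=\PP_{\bpsi_n}(T<\tau_0)\to\PP(\cT_h<\infty)=\ee^{h-|h|}.
\]
So $(\mathcal L_n)$ is uniformly integrable, and $\EE_{\bpsi^0_n}|\mathcal L_n-g(Q)|\to0$.
Finally, $(\phi_T-\phi^*_T)(g(Q)-g(z^2))\leq0$, whence
\[
 \EE_{\bpsi_n}(\phi_T-\phi^*_T)\leq g(z^2)\EE_{\bpsi^0_n}(\phi_T-\phi^*_T)+o(1).
\]
The upper limit of the right-hand side is at most $0$, because
$\EE_{\bpsi^0_n}(\phi^*_T)\to\alpha$.
\end{proof}

\section{Numerical illustrations}\label{Num}

The numbers below are evaluations of our formulas; no simulation is involved. Table \ref{Tab}
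shows the two constants of Theorem \ref{Thm_size}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
nominal miss probability $\alpha$ & $0.10$ & $0.05$ & $0.01$\\
\hline
worst case miss probability for $\theta\kappa$ & $0.259$ & $0.147$ & $0.036$\\
critical correlation $\varrho_\alpha$ for $\mu$ & $0.547$ & $0.495$ & $0.415$\\
\hline
\end{tabular}
\caption{The values of $\ee^{-z^2/2}$ and $\varrho_\alpha$.}\label{Tab}
\end{table}

Next, let $\alpha=0.05$ and take the boundary example of \cite[Section 6]{BBKP}, where $c=0$,
$\kappa=0.5$, $\varrho=0.5$ and $T=300$. By Remark \ref{Rem_skew}, the interval
\eqref{interval} lies above $\mu$ with limiting probability $0.045$, and below $\mu$ with
limiting probability $0.005$. Yet the second term in \eqref{expansion} is only about
$-8\cdot10^{-6}$. For the same $\kappa$ and $T$, the least favorable type $h=-z^2/4$ for
$\theta\kappa$ corresponds to $2\theta\kappa/\sigma^2\approx0.987$.

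\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{Likelihood ratio before the first zero}

\begin{Lem}\label{Lem_RN}
Let $\bpsi\in\Psi$, $\widetilde\bpsi\in\Psi_+$, and let $\phi$ be a bounded measurable function
of $(Y_t,S_t)_{t\in[0,T]}$. Then
\[
 \EE_\bpsi\bigl(\phi\one_{\{T<\tau_0\}}\bigr)
 =\EE_{\widetilde\bpsi}\bigl(\phi\exp\{\Lambda_T(\bpsi)-\Lambda_T(\widetilde\bpsi)\}\bigr).
\]
If $\widetilde\bpsi=(\frac{\sigma^2}{2\kappa},\kappa,\mu-\frac{\varrho\sigma c}{2})$, the
exponent equals $cD_T-c^2A_T/2$.
\end{Lem}

\begin{proof}
We work under $\widetilde\bpsi$. Define a continuous map $\lambda:(0,\infty)\to\RR^2$ by
\[
 \sigma\sqrt y\,\lambda_1(y)=\kappa(\theta-y)-\widetilde\kappa(\widetilde\theta-y),\qquad
 \sqrt y\,\bigl(\varrho\lambda_1(y)+\br\lambda_2(y)\bigr)=\mu-\widetilde\mu .
\]
By \eqref{X}, the exponent is
$\int_0^T\lambda(Y_u)\cdot\dd(W_u,B_u)-\frac12\int_0^T\|\lambda(Y_u)\|^2\,\dd u$. Let $\tau_k$
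be the exit time of $Y$ from $(1/k,k)$. Up to $\tau_k$ the integrand is bounded, so Girsanov's
theorem applies. Under the new measure, $L$ keeps its law and its independence, and $(Y,S)$
solves \eqref{SDE} with parameter $\bpsi$ up to $T\wedge\tau_k$. Pathwise uniqueness gives the
identity with both sides restricted to $\{T<\tau_k\}$. Now let $k\to\infty$, first for
$\phi\geq0$. In the special case, $\lambda(y)=(\frac{\sigma c}{2\sqrt y},0)$, and
\eqref{Lamperti} for $\widetilde\bpsi$ identifies the exponent.
\end{proof}

\section{A limit theorem for continuous local martingales}

The following standard fact is a consequence of the Dambis--Dubins--Schwarz theorem (Revuz and
Yor \cite[Section V.1]{RY}) and the Cram\'er--Wold device.

\begin{Lem}\label{Lem_CLT}
Let $K^n$, $n\geq1$, be $d$-dimensional continuous local martingales starting from zero, with
almost surely finite total quadratic variation matrices. If
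$\langle K^n\rangle_\infty\stoch\Sigma$ for a non-random matrix $\Sigma$, then $K^n_\infty$
converges in law to the centered normal law with covariance matrix $\Sigma$.
\end{Lem}

\section{Explicit formula for a joint density}\label{App_density}

Let $\bpsi\in\Psi_+$. Let $\cC$ be the contour that runs from $-\infty$ to $-1$ along the lower
side of the negative axis, then counterclockwise around the unit circle, and back to $-\infty$
along the upper side. On $\cC$ we take $\arg\zeta\in[-\pi,\pi]$. Put
\[
 k_w(s):=\frac{w}{\sqrt{2\pi s^3}}\exp\Bigl\{-\frac{(w-cs)^2}{2s}\Bigr\},\qquad
 \nu(\dd\xi,\dd\zeta):=\frac1{2\pi\ii}\,\xi^c\ee^{-\xi}\,\zeta^{-c-1}\ee^{\zeta}\,\dd\xi\,\dd\zeta .
\]

\begin{Lem}\label{Lem_density}
Suppose that $\ell\geq40$.

{\rm(i)} If $\operatorname{Re}w\geq\ell/3$, $|\operatorname{Im}w|\leq\sqrt\ell$ and
$0\leq j\leq6$, then $\int_0^\infty s^{-j/2}|k_w(s)|\,\dd s\leq C\ell^{-j/2}$, where $C$
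depends only on an upper bound for $c$.

{\rm(ii)} On $\{(\xi,s):|\log\xi|\leq\ell,\ s>0\}$, the pair $(\xi_T,A_T)$ has the density
\begin{equation}\label{density}
 \frac{\xi^c\ee^{-\xi}}{2\pi\ii}\int_\cC
 \exp\Bigl\{\ee^{-2\ell}\Bigl(\frac{\xi}{\zeta}-1\Bigr)\Bigr\}\,k_w(s)\,
 \zeta^{-c-1}\ee^\zeta\,\dd\zeta ,
\end{equation}
with $w$ given by \eqref{xw}.
\end{Lem}

\begin{proof}
(i) For $w=u+\ii v$ we have $|k_w(s)|\leq2k_u(s)\ee^{v^2/(2s)}$, and $k_u$ is the density of
$u^2\cT_{cu}$. By Lemma \ref{Lem_IG}(i), at $s=u^2\cT_{cu}$,
\[
 \frac1s\leq\frac{2(U_{cu}^2+cu)}{u^2}\leq\frac{18U_{cu}^2}{\ell^2}+\frac{6c}{\ell},
 \qquad\text{hence}\qquad\frac{v^2}{2s}\leq\frac{U_{cu}^2}{4}+3c .
\]
The bound follows because $U_{cu}^2$ has the $\chi^2_1$ law.

(ii) By \eqref{Lamperti},
\[
 \int_0^{A_T}\ee^{2(\beta_1(s)+cs)}\,\dd s=\int_0^T\ee^{2D_u}\,\dd A_u=\frac{\ee^{2\ell}}{2}=:t .
\]
By Lamperti's relation \cite[Chapter XI]{RY}, $(\ee^{D_T},A_T)$ is therefore distributed as
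$(\mathcal R_t,\int_0^t\mathcal R_u^{-2}\,\dd u)$, where $\mathcal R$ is a Bessel process of
index $c$ started from $1$. Yor's formula \cite{Yor} for this pair states that
\[
 \EE\bigl(\ee^{-uA_T};\ \ee^{D_T}\in\dd y\bigr)
 =\frac{y^{c+1}}{t}\,\ee^{-(1+y^2)/(2t)}\,\mathcal I_p\Bigl(\frac yt\Bigr)\,\dd y,
 \qquad p:=\sqrt{c^2+2u},\quad u\geq0,
\]
where $\mathcal I_p$ is the modified Bessel function of the first kind. We substitute
$y=\ee^x=\sqrt{2t\xi}$ and use Schl\"afli's integral (Watson \cite[Section 6.22]{Wat}),
\[
 \mathcal I_p(r)=\frac{(r/2)^p}{2\pi\ii}\int_\cC\zeta^{-p-1}\ee^{\zeta+r^2/(4\zeta)}\,\dd\zeta,
 \qquad\text{with}\quad r=\frac yt=2\ee^{-\ell}\sqrt\xi .
\]
Since $\ee^{cx}=(\xi/\zeta)^c\ee^{cw}$, this gives
\[
 \EE\bigl(\ee^{-uA_T};\ \xi_T\in\dd\xi\bigr)
 =\frac{\xi^c\ee^{-\xi}}{2\pi\ii}\int_\cC
 \exp\Bigl\{\ee^{-2\ell}\Bigl(\frac{\xi}{\zeta}-1\Bigr)\Bigr\}\,\ee^{(c-p)w}\,
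 \zeta^{-c-1}\ee^\zeta\,\dd\zeta\,\dd\xi .
\]
We have $\ee^{(c-p)w}=\int_0^\infty\ee^{-us}k_w(s)\,\dd s$ for $w>0$, and, by analytic
continuation, for $|\arg w|<\frac\pi4$. If $|\log\xi|\leq\ell$, then
$\operatorname{Re}w\geq\ell/2$ and $|\operatorname{Im}w|\leq\pi$ along $\cC$, so part (i)
justifies Fubini's theorem. Uniqueness of Laplace transforms now gives \eqref{density}.
\end{proof}

\end{document}
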